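# Optimal Rates for Critical Points in Robust Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an adversary replaces an $\epsilon$-fraction of $n$ sampled convex losses on $\mathbb R^d$ whose gradients have covariance at most $\sigma^2I$. How small can a learner make the gradient of the population risk? Known guarantees come from a net over the domain and carry a factor $\log\kappa$, where $\kappa$ is the normalized smoothness of the risk. We show that this factor is necessary, but that the net overpays for it. Above a sample size that does not depend on $\kappa$, and whenever the expression below is at most a small multiple of $\sigma$, the minimax gradient norm is
$$\Theta\Big(\sigma\sqrt\epsilon+\sigma\min\Big\{\sqrt{\epsilon d},\ \Big(\frac{\epsilon d\log\kappa}{n}\Big)^{1/4}\Big\}\Big),$$
with no hidden logarithms. Reaching the error $O(\sigma\sqrt\epsilon)$ of robust mean estimation takes $\Theta(d\log\kappa/\epsilon)$ samples, and without a smoothness bound no sample size suffices. Both effects disappear under Huber contamination. Our algorithm samples a point with density proportional to the determinant of a reweighted empirical Hessian.

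## 1 Introduction

A central fact of robust statistics is that the damage caused by outliers need not grow with the dimension. With covariance at most $\sigma^2I$, a mean can be estimated to error $O(\sigma\sqrt\epsilon)$ from $O(d/\epsilon)$ samples, an $\epsilon$-fraction of which are adversarial [3].

SEVER [2] carried this guarantee over to optimization by finding a point where the population gradient has norm $O(\sigma\sqrt\epsilon)$. Gao, Lowy, Zhou and Wright [1] changed the objective to excess risk and obtained the optimal rate up to logarithms. They estimate gradients only on a net, so they need smoothness only of the population risk. The smoothness constant enters their bound through the logarithm of the size of the net.

We return to SEVER's objective under population-level smoothness and determine what that logarithm costs.

### 1.1 Problem Setup and Motivation

**Notation.** Norms are Euclidean or spectral, and $B_r$ is the ball of radius $r$ about the origin. The letters $c$ and $C$ denote small and large absolute constants. We assume $n\ge3$.

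**Definition 1 ($\epsilon$-contamination).** Clean functions $f_1^\circ,\dots,f_n^\circ$ are drawn independently from $p^*$. An adversary who knows $p^*$ and sees the sample replaces at most $\epsilon n$ of them by arbitrary differentiable functions. The learner receives the result $f_1,\dots,f_n$. The adversary is *oblivious* if its chosen indices and functions are independent of the clean sample.

**Assumption 2.** The functions $f\sim p^*$ are convex and differentiable on $\mathbb R^d$, and $F=\mathbb Ef$ satisfies the following.

1. $F$ is $\beta$-smooth and has a minimizer $w^*\in B_D$.
2. For all $w$, $\mathbb E\nabla f(w)=\nabla F(w)$ and $\operatorname{Cov}(\nabla f(w))\preceq\sigma^2I$.
3. $f-F$ is $L$-Lipschitz almost surely. The value $L=\infty$ is allowed.

Let $\mathrm{Crit}$ be the infimum of all $\gamma$ for which some algorithm outputs $\hat w$ with $\|\nabla F(\hat w)\|\le\gamma$ with probability at least $3/4$, for every such $p^*$ and every adversary. Algorithms know the parameters and have unlimited computation. Put $\kappa=\beta D/\sigma$, and assume $\kappa\ge3$.

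The net gives $\mathrm{Crit}=O(\sigma\sqrt\epsilon+\sigma\sqrt{d\log\kappa/n})$ (Section 2). Lower bounds inherited from mean estimation do not involve $\kappa$. This leaves a question:

> Is a critical point as easy to find robustly as a mean, or must every algorithm pay for the size of the net?

### 1.2 Our Contributions

Define
$$\rho=\sqrt\epsilon+\min\Big\{\sqrt{\epsilon d},\Big(\frac{\epsilon d\log\kappa}{n}\Big)^{1/4}\Big\},\qquad
\rho_0=\sqrt{\frac{d\log n}{n}}+\min\Big\{\frac{Ld\log n}{\sigma n},\ d\sqrt{\frac{\log n}{n}}\Big\}.$$
The statistical term $\rho_0$ depends on neither $\epsilon$ nor $\kappa$.

1. **An algorithm that beats the net (Theorem 5).** It achieves error $O(\sigma(\rho+\rho_0))$, without any smoothness bound on individual samples.
2. **A matching lower bound (Theorem 6).** Every algorithm has error $\Omega(\sigma\min\{\rho,1\})$, even under SEVER's Lipschitz and smoothness assumptions on each sample.
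3. **Sample complexity (Corollary 7).** Error $O(\sigma\sqrt\epsilon)$ takes $\Theta(d\log\kappa/\epsilon)$ samples. As $\beta\to\infty$ with $n$ fixed, the optimal error rises to $\Theta(\sigma\sqrt{\epsilon d})$.
4. **A separation between adversaries (Proposition 8).** Against oblivious outliers, $\rho$ can be replaced by $\sqrt\epsilon$.

| Result | Individual samples | Gradient norm |
|---|---|---|
| SEVER [2], as analyzed in [1] | smooth, $L<\infty$ | $O(\sigma\sqrt\epsilon)$ if $n=\tilde\Omega\big(\frac{dL^2}{\epsilon\sigma^2}+\frac{dL^4}{\sigma^4}\big)$ |
| Net [1] (Proposition 4) | may be nonconvex | $O(\sigma\sqrt\epsilon+\sigma\sqrt{d\log\kappa/n})$ |
| Algorithm 1 | convex | $O(\sigma(\rho+\rho_0))$ |
| Lower bound | convex, smooth, $L=\sigma/\sqrt\epsilon$ | $\Omega(\sigma\min\{\rho,1\})$ |

**Related work.** For clean convex samples, Foster et al. [4] proved that small gradients can be found with a sample size polylogarithmic in the smoothness. Areces, Duchi and Sommers study clean nonsmooth problems. They show that empirical minimizers can be far from stationary at every sample size [5], and they use random linear tilts to find stationary points [6]. A Hessian determinant is the Jacobian of a randomly tilted minimizer, so our sampling rule builds on their idea. Separations between adaptive and oblivious adversaries are known for other tasks [7, 8].

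We borrow three further ideas. The hard instance uses cells that the sample happens to miss, as in Feldman [9]. The generalization argument is a form of sample compression [10]. The reweighting is an averaged version of the leverage-score reweighting of Cohen et al. [11].

## 2 Revisiting the Net

We first describe a median-of-means test (see [12]) that both algorithms use. Fix an integer $k$ with $\max\{d,\epsilon n\}\le k\le n/16$, and put
$$\gamma=\sigma\sqrt{k/n}.$$
Fix $16k$ disjoint buckets of $\lfloor n/(16k)\rfloor$ indices each, and a $\frac12$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le5^d$. Let $g_b(w)$ be the average of $\nabla f_i(w)$ over bucket $b$, and define
$$N(w)=\max_{v\in\mathcal N}\ \operatorname{median}_b\ \langle v,g_b(w)\rangle .$$

Call $w$ *reliable* if, for each $v\in\mathcal N$, at most $5k$ of the **clean** bucket averages differ from $\nabla F(w)$ by more than $60\gamma$ in direction $v$. This plays the role of the "good set" condition in [1].

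**Lemma 3.** If $w$ is reliable, then for every adversary
$$\tfrac12\|\nabla F(w)\|-60\gamma\le N(w)\le\|\nabla F(w)\|+60\gamma. \tag{1}$$
A fixed $w$ is unreliable with probability at most $e^{-5k}$, even conditionally on the clean samples at any fixed set of at most $d$ indices.

*Proof.* After corruption, at most $6k$ of the $16k$ buckets deviate in any direction $v\in\mathcal N$. This gives (1).

A clean bucket average has directional variance at most $32\gamma^2$, so it deviates with probability below $1/100$. The conditioning affects at most $k$ buckets. Unreliability therefore requires $4k$ other buckets to deviate in a common direction. This has probability at most $5^d\,2^{16k}\,100^{-4k}\le e^{-5k}$. ∎

The net argument of [1] now gives the following bound.

**Proposition 4.** If $\kappa\ge1/\epsilon$ and $\epsilon+d\log\kappa/n\le c$, then $\mathrm{Crit}=O(\sigma\sqrt\epsilon+\sigma\sqrt{d\log\kappa/n})$. Convexity is not needed.

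*Proof.* Take $k=\lceil\epsilon n+3d\log\kappa\rceil$. The ball $B_D$ has a $(\gamma/\beta)$-net of size at most $(3\kappa/\sqrt\epsilon)^d\le e^k$. All its points are reliable with probability at least $1-e^{-4k}$, and one of them has gradient norm at most $\gamma$. By (1), the net point minimizing $N$ has gradient norm at most $242\gamma$. ∎

To improve on this, we must choose the candidate points using the data. The difficulty is that the outliers then influence the candidates.

## 3 Optimal Rates for Robust Critical Points

Our algorithm replaces the net by a measure built from sample Hessians. It then reweights the samples so that no small group controls much of that measure.

**Algorithm 1: Balanced Determinant Sampling**

**Input:** $f_1,\dots,f_n$ and an integer $k$. Set
$$\gamma=\sigma\sqrt{k/n},\qquad\lambda=\gamma/D,\qquad G=\max\big\{\sigma^2/\gamma,\ \min\{2L,\ 8d\sigma^2/\gamma\}\big\},\qquad \Omega=B_{2G/\lambda}.$$

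1. Form the Lipschitz extensions $f_i^G(w)=\inf_{w'}\{f_i(w')+G\|w-w'\|\}$. Use $f_i^G=0$ if $f_i$ is not convex or the infimum is $-\infty$.
2. Smooth them: $\tilde f_i(w)=\mathbb E_u f_i^G(w+u)$, with $u$ uniform on $B_{\gamma/\beta}$.
3. Let $Z=\{w\in\Omega:N(w)\le71\gamma\}$, with $N$ computed from the $f_i$. If $Z$ has volume zero, output $0$.
4. For $q\in(0,1]^n$, define
$$H_q(w)=\lambda I+\frac1n\sum_{i=1}^nq_i\nabla^2\tilde f_i(w),\qquad V(q)=\int_Z\det H_q(w)\,dw.$$
Choose $q$ to minimize $\log V(q)-\frac dk\sum_i\log q_i$.
5. **Output** a point $\hat w\in Z$ drawn with density $\det H_q(w)/V(q)$.

Steps 1 and 2 are standard devices; see [13] and [14] for their use in stochastic optimization. The Hessians exist almost everywhere, and we set them to zero elsewhere.

**Theorem 5.** Suppose Assumption 2 holds and $\rho+\rho_0\le c$. With $k=\lceil200^2(\rho+\rho_0)^2n\rceil$, Algorithm 1 satisfies
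$$\|\nabla F(\hat w)\|\le C\sigma(\rho+\rho_0)$$
with probability at least $0.9$.

The following lower bound holds at every sample size.

**Theorem 6.** Let $\epsilon\in(0,1/2)$, $L\ge\sigma/\sqrt\epsilon$ and $\kappa\ge C/\epsilon^2$. For every algorithm there are an adversary and a distribution satisfying Assumption 2, with every sample $\beta$-smooth, such that
$$\|\nabla F(\hat w)\|\ge c\,\sigma\min\{\rho,1\}$$
with probability at least $1/3$.

**Corollary 7.** Let $L\in[\sigma/\sqrt\epsilon,\infty]$ and $\kappa\ge C/\epsilon^2$.

1. If $\rho\le c$ and
$$\frac n{\log n}\ge d\min\Big\{\frac L{\sigma\sqrt\epsilon},\frac d\epsilon\Big\}, \tag{2}$$
then $\mathrm{Crit}=\Theta(\sigma\rho)$. If also $\log\kappa\ge\epsilon nd$, this equals $\Theta(\sigma\sqrt{\epsilon d})$.
2. Fix a constant $K\ge C$, and let $d$ and $1/\epsilon$ be at least $CK^2$. Then $\Theta(d\log\kappa/\epsilon)$ samples are necessary and sufficient for error $K\sigma\sqrt\epsilon$. This part does not require (2), and it also holds if nonconvex samples are allowed.

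*Proof.* Condition (2) gives $\rho_0\le2\sqrt\epsilon$, which proves part 1. In part 2, Proposition 4 gives sufficiency. For necessity, Theorem 6 forces $c(\epsilon d\log\kappa/n)^{1/4}\le K\sqrt\epsilon$, that is, $n\ge(c/K)^4d\log\kappa/\epsilon$. ∎

**Remark.** The fourth-root term is the geometric mean of the two terms in Proposition 4. It improves on the net when $n\ll d\log\kappa/\epsilon$. This range meets (2) when $\log\kappa\gg\log n$ for $L\asymp\sigma/\sqrt\epsilon$, and when $\log\kappa\gg d\log n$ for $L=\infty$.

### 3.1 Proof Sketch of Theorems 5 and 6

The full proofs are in Appendices A and B.

*Upper bound.* By the Cauchy–Binet formula, the determinant of an empirical Hessian is a sum of nonnegative terms that each involve at most $d$ samples. On clean data, a point drawn from this density therefore behaves as though the other $n-d$ samples were fresh.

Each of the $d$ columns supplied by an outlier can inflate the density by a factor of roughly $\kappa$. Step 4 caps each sample's expected number of columns at $d/k$, while reweighting at most $k$ samples. The outliers thus supply about $\epsilon nd/k$ columns. The test fails with probability $e^{-5k}$, so it absorbs the inflation when $k\gtrsim(\epsilon nd/k)\log\kappa$. This gives the fourth root. When $k\gg\epsilon nd$, the outliers usually supply no column, which gives the cap $\sqrt{\epsilon d}$.

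*Lower bound.* Split the coordinates into $m$ blocks. Each block has a sharp minimum, whose location is revealed only by its own small group of samples. Missing one minimum costs about $\sigma\sqrt\epsilon$, so a learner with error well below $\sigma\sqrt{\epsilon m}$ must hit most of them.

The adversary moves one minimum to a place where the clean samples misrepresent another partial derivative by about $\sigma\sqrt{\epsilon m}$. There are $\kappa^{\Omega(d/m)}$ places to choose from, and a suitable one exists when $\epsilon mn\lesssim(d/m)\log\kappa$. The learner cannot tell which minimum was moved.

### 3.2 Handling Oblivious Adversaries

Outliers that are independent of the clean sample cannot steer the output toward unreliable points.

**Proposition 8.** Against an oblivious adversary, Theorem 5 holds with $\rho$ replaced throughout by $\sqrt\epsilon$.

This covers Huber contamination at rate $\epsilon/100$, which produces at most $\epsilon n$ outliers with probability at least $0.99$. Under (2), with $\epsilon d\le c$ and $\kappa$ large enough, the optimal errors in the two models therefore differ by a factor of order $\sqrt d$.

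## 4 Conclusion and Future Work

For critical points under adaptive contamination, the logarithm of the smoothness is a real statistical cost, and we have determined its order under condition (2). Several questions remain.

1. Algorithm 1 is not known to run in polynomial time. Can an efficient method attain its rate?
2. Can $\rho_0$ be reduced to $\sqrt{d/n}$? This would extend part 1 of Corollary 7 to all $n\ge d/\epsilon$.
3. Does Theorem 5 hold when only $F$ is convex?

Our lower bound concerns gradients. It does not show that the logarithm in the excess risk bound of [1] is necessary.

## Appendix A. Lower Bound: Proof of Theorem 6

Let
$$M=\min\Big\{d,\ \frac1\epsilon,\ \sqrt{\frac{d\log\kappa}{\epsilon n}}\Big\}.$$
Since $\min\{\rho,1\}\le\sqrt\epsilon+\sqrt{\epsilon M}$, it suffices to prove a lower bound of $c\sigma\sqrt\epsilon$ in general, and of $c\sigma\sqrt{\epsilon M}$ when $M\ge8$. Put $\theta=\epsilon/100$.

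### A.1 Term due to Mean Estimation

This is the usual two-point argument. Let $f(w)=\frac\beta2\|w\|^2-\zeta w_1$. Under one distribution, $\zeta=0$. Under the other, $\zeta=\sigma/\sqrt\epsilon$ with probability $\theta$, and $\zeta=0$ otherwise. Both satisfy Assumption 2.

By Markov's inequality, the adversary can set every $\zeta$ to zero with probability at least $0.99$. The two population gradients differ by $\sigma\sqrt\epsilon/100$ everywhere. Under one of the distributions, the error is therefore at least $\sigma\sqrt\epsilon/200$ with probability at least $0.49$.

### A.2 Term due to Smoothness

Assume $M\ge8$. Let $m=\lfloor M/2\rfloor\ge4$ and $d'=\lfloor d/m\rfloor-1$, so that $d'\ge\max\{1,d/(3m)\}$. We use $m$ blocks of coordinates $(y_j,t_j)\in\mathbb R^{d'}\times\mathbb R$. The losses ignore any remaining coordinates.

**Construction.** Let $\psi$ be the Huber function in any dimension: $\psi(z)=\|z\|^2/2$ for $\|z\|\le1$, and $\psi(z)=\|z\|-1/2$ otherwise. Fix a radial $C^2$ function $\chi:\mathbb R^{d'}\to[0,1]$ that equals $1$ on $B_1$ and vanishes outside $B_2$. We can take $\|\nabla\chi\|,\|\nabla^2\chi\|\le C_0$ for an absolute constant $C_0$. Set
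$$a=\frac{\sigma\sqrt\epsilon}{400},\qquad p=m\theta,\qquad b=\frac a{\theta\sqrt m},$$
$$R=\frac D{2\sqrt m},\qquad r=\frac R{4\kappa^{1/10}},\qquad \alpha=\frac a{4R},\qquad\eta=\frac{\alpha r^2}{C_0b}.$$
Note that $p\le1/100$ and $bp=a\sqrt m$.

Let $\mathcal X$ be a maximal $4r$-separated subset of $B_R\subset\mathbb R^{d'}$. By a volume comparison, $|\mathcal X|\ge\kappa^{d'/10}$.

For $x=(x_1,\dots,x_m)\in\mathcal X^m$, a sample from $p^*_x$ consists of the following independent variables:

- A *type* $S\in\{0,\dots,m\}$, with $\Pr(S=j)=\theta$ for each $j\ge1$.
- *Marks* $\omega_{j,z}\sim\mathrm{Bernoulli}(p)$ for $j\in[m]$ and $z\in\mathcal X\setminus\{x_j\}$. We set $\omega_{j,x_j}=0$.

With $h_j(y)=\sum_{z\in\mathcal X}\omega_{j,z}\,\chi((y-z)/r)$, the loss is
$$f(w)=\sum_{j=1}^m\Big[\frac\alpha2\|y_j\|^2+\mathbf 1\{S=j\}\,\frac{ar}\theta\,\psi\Big(\frac{y_j-x_j}r\Big)+b\eta\,\psi\Big(\frac{t_j}\eta-h_j(y_j)\Big)\Big].$$

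**Convexity and smoothness.** The supports of the bumps have disjoint interiors, so $\|\nabla h_j\|\le C_0/r$ and $\|\nabla^2h_j\|\le C_0/r^2$. The third term therefore has $y_j$-gradient of norm at most $\alpha r\le b$. Its gradient is Lipschitz, and almost everywhere its Hessian is
$$b\eta\,\psi''\,uu^\top-b\eta\,\psi'\,\operatorname{diag}(\nabla^2h_j,0),\qquad u=(-\nabla h_j,1/\eta).$$
The first matrix is positive semidefinite, with norm at most $2b/\eta$. The second has norm at most $\alpha$ and is offset by the quadratic term. Hence $f$ is convex, with smoothness at most
$$2\alpha+\frac a{\theta r}+\frac{2b}\eta=O\Big(\frac{\sigma\kappa^{1/5}}{\epsilon^{3/2}D}\Big).$$
This is at most $\beta=\sigma\kappa/D$ because $\kappa\ge C/\epsilon^2$.

**Noise.** Fix $w$. The type contributes a gradient of norm at most $a/\theta$, with second-moment matrix at most $(a^2/\theta)I$.

In each block, the gradient of the third term depends on at most one mark. Changing that mark moves it by at most $\sqrt2\,b$. By independence,
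$$\operatorname{Cov}(\nabla f(w))\preceq\Big(\frac{a^2}\theta+2b^2p\Big)I=\frac{3a^2}\theta I\preceq\sigma^2I.$$
Also $\|\nabla f-\nabla F\|\le2a/\theta+\sqrt{2m}\,b\le4a/\theta=\sigma/\sqrt\epsilon$.

**Population gradient.** We need three facts.

- **(G1)** If $\|y_j-x_j\|>r$, then $\|\nabla_{y_j}F\|\ge a/2$. Indeed, the derivative in the direction of $y_j-x_j$ is at least $a-\alpha R-\alpha r$.
- **(G2)** If $\|y_j-x_j\|\le r$, then $\partial_{t_j}F=b\,\psi'(t_j/\eta)$. This is at least $bp/2$ when $t_j\ge\eta p/2$.
- **(G3)** If $\|y_j-z\|\le r$ for some $z\in\mathcal X\setminus\{x_j\}$, then $\partial_{t_j}F$ is nondecreasing in $t_j$ and equals $b(t_j/\eta-p)$ on $[0,\eta]$. It is therefore at most $-bp/2$ when $t_j<\eta p/2$.

The risk is coercive in the block coordinates, so it has a minimizer. By (G1) and (G2), every minimizer has $\|y_j-x_j\|\le r$ and $t_j=0$ for all $j$. Some minimizer thus lies in $B_D$, and Assumption 2 holds.

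**The adversary.** Draw $x$ uniformly from $\mathcal X^m$. Let $U_j$ be the set of $z\in\mathcal X$ that none of the $n$ clean samples marks in block $j$. By Bayes' rule, given all types and marks, the $x_j$ are independent and uniform on the sets $U_j$.

The adversary draws $j^*$ uniformly from $[m]$. It forms $x'$ from $x$ by redrawing coordinate $j^*$ uniformly from $U_{j^*}$. The *modified sample* has the original types and marks, with $x'$ in place of $x$.

Only samples of type $j^*$ change. With probability at least $0.99$ there are at most $\epsilon n$ of these, and the adversary delivers the modified sample. Otherwise it does nothing.

Whatever the value of $j^*$, the types, marks and $x'$ have the same joint law as the types, marks and $x$. So if $\hat w$ is the algorithm's output on the modified sample, then **$(\hat w,x')$ is independent of $j^*$**.

Moreover, $|U_j|-1\sim\mathrm{Bin}(|\mathcal X|-1,(1-p)^n)$, so
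$$\Pr(x'_{j^*}=x_{j^*})=\mathbb E\frac1{|U_{j^*}|}\le\frac1{|\mathcal X|(1-p)^n}\le e^{2pn}\kappa^{-d'/10}\le\kappa^{-d'/20}\le\frac1{10}.$$
Here we used $m^2\le d\log\kappa/(4\epsilon n)$, which gives $2pn\le d\log\kappa/(200m)\le d'\log\kappa/20$.

**The error.** Call block $j$ *settled* if $\|\hat y_j-x_j'\|\le r$. Condition on $(\hat w,x')$, and recall that $x_j'=x_j$ for $j\ne j^*$. One of three cases applies.

1. At least $m/2$ blocks are unsettled. At least $m/4$ of them differ from $j^*$, so (G1) gives $\|\nabla F(\hat w)\|\ge a\sqrt m/4$.
2. Some settled block has $\hat t_j\ge\eta p/2$. With probability at least $3/4$ the first such block is not $j^*$, and (G2) gives $\|\nabla F(\hat w)\|\ge a\sqrt m/2$.
3. More than $m/2$ blocks are settled, all with $\hat t_j<\eta p/2$. With probability at least $1/2$ they include $j^*$. Then (G3) gives $\|\nabla F(\hat w)\|\ge a\sqrt m/2$, unless $x'_{j^*}=x_{j^*}$.

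The error is thus at least $a\sqrt m/4=\Omega(\sigma\sqrt{\epsilon M})$ with probability at least $\frac12-\frac1{10}-\frac1{100}>\frac13$. By averaging, the same holds for some fixed $x$. ∎

## Appendix B. Analysis of Algorithm 1

Put $A=G/\gamma$ and $s=\lfloor100\epsilon nd/k\rfloor$. For small enough $c$, the choice of $k$ gives
$$100\epsilon n\le k\le\frac n{128},\qquad A\ge128,\qquad k\ge\frac nA\ge100\,d\log n, \tag{3}$$
$$s\le d,\qquad s\log\kappa\le k. \tag{4}$$
For (3), use $A\ge\sigma^2/\gamma^2=n/k$, and substitute $\gamma\ge200\sigma\rho_0$ into the definition of $G$. For (4), the definition of $\rho$ gives either $k>100\epsilon nd$, in which case $s=0$, or $k^2\ge100\epsilon nd\log\kappa$.

### B.1 The Smoothed Extensions

Each $f^G$ is convex and $G$-Lipschitz, and so is $\tilde f$. Uniform densities on two balls of radius $\xi$, with centers at distance $t$, differ by at most $dt/\xi$ in $L^1$. Hence $\nabla\tilde f$ is Lipschitz, with
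$$0\preceq\nabla^2\tilde f\preceq(dG\beta/\gamma)\,I. \tag{5}$$
This holds for corrupted inputs as well as clean ones.

Let $\Phi(w)=\lambda w+\nabla F(w)$. Since $\langle\nabla F(w),w-w^*\rangle\ge0$,
$$\|\nabla F(w)\|\le\|\nabla F(w)+\lambda(w-w^*)\|\le\|\Phi(w)\|+\gamma. \tag{6}$$

**Lemma 9.** Suppose $\|\Phi(w)\|\le G/4$. Let $v$ be a unit vector, let $f\sim p^*$, and put $Y=\langle v,\nabla\tilde f(w)-\nabla F(w)\rangle$. Then $|Y|\le3G/2$, and $Y=X+\Delta$ with
$$\mathbb EX=0,\qquad\mathbb EX^2\le\sigma^2,\qquad\mathbb E|\Delta|\le2\gamma.$$

*Proof.* Let $w'=w+u$ with $\|u\|\le\gamma/\beta$. Then $\|\nabla F(w')-\nabla F(w)\|\le\gamma$, and (6) gives $\|\nabla F(w')\|\le G/2$. In particular $|Y|\le3G/2$.

Put $e=\nabla f(w')-\nabla F(w')$ and $X=\mathbb E_u\langle v,e\rangle$. Then $\mathbb EX=0$, and $\mathbb EX^2\le\sigma^2$ by Jensen's inequality. Also
$$|\Delta|\le\gamma+\mathbb E_u\|\nabla f^G(w')-\nabla f(w')\|.$$

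If $\|\nabla f(w')\|\le G$, then $f^G$ lies between $f$ and its tangent plane at $w'$, so the two gradients agree. Otherwise $\|e\|\ge\|\nabla f(w')\|/2>G/2$, and the gradients differ by at most $4\|e\|\le8\|e\|^2/G$.

If $G\ge2L$, the second case never occurs. Otherwise $G\ge8d\sigma^2/\gamma$, and the second case contributes at most $8d\sigma^2/G\le\gamma$ in expectation. ∎

For $I\subseteq[n]$, define a map from the clean samples by
$$\Phi_I(w)=\lambda w+\frac1n\sum_{i\in I}\nabla\tilde f_i^\circ(w).$$
Call $I$ *large* if $|I|\ge n-2k$. Call $w$ *misleading* if $\|\Phi(w)\|>10\gamma$ but $\|\Phi_I(w)\|\le\gamma$ for some large $I$.

**Lemma 10.** A fixed $w$ is misleading with probability at most $e^{-n/(16A)}$, even conditionally on the clean samples at any fixed set $T$ of at most $d$ indices.

*Proof.* *Case 1: $10\gamma<\|\Phi(w)\|\le G/4$.* Take $v=\Phi(w)/\|\Phi(w)\|$, and let $Y_i$ be the variable of Lemma 9 for $f_i^\circ$. Put $\tau=\sigma^2/\gamma$ and $W_i=\min\{Y_i,\tau\}$. Since $(X-\tau)_+\le X^2/(4\tau)$,
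$$\mathbb EW_i\ge-\mathbb E(X-\tau)_+-2\gamma\ge-3\gamma.$$
From $\mathbb EY^2=\mathbb E[YX]+\mathbb E[Y\Delta]\le\frac12(\mathbb EY^2+\sigma^2)+3G\gamma$ we get
$$\mathbb EW_i^2\le\sigma^2+6G\gamma\le7G\gamma.$$

Also $|W_i-\mathbb EW_i|\le3G$. By Bernstein's inequality, $\sum_{i\notin T}W_i\ge-4n\gamma$ except with probability $e^{-n\gamma/(16G)}$. By (3), the indices in $T$ contribute at least $-3Gd/2\ge-n\gamma$. Thus, simultaneously for all large $I$,
$$\sum_{i\in I}Y_i\ge\sum_{i=1}^nW_i-2k\tau\ge-7n\gamma.$$
Using (6) and $2k/n\le1/64$, we conclude that
$$\langle v,\Phi_I(w)\rangle\ge\|\Phi(w)\|-\tfrac1{64}\big(\|\Phi(w)\|+\gamma\big)-7\gamma>\gamma.$$

*Case 2: $\|\Phi(w)\|>G/4$.* Let $\tilde\Phi(w)=\lambda w+\mathbb E\nabla\tilde f(w)$. Both $\Phi$ and $\tilde\Phi$ are Lipschitz and strongly monotone, so they are homeomorphisms of $\mathbb R^d$. By Lemma 9, they differ by at most $2\gamma$ on $\Phi^{-1}(B_{G/4})$.

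For $z\in B_{G/8}$, the map $x\mapsto z+x-\tilde\Phi(\Phi^{-1}(x))$ therefore sends $B_{G/4}$ into itself. Brouwer's theorem gives a fixed point, which means that $\tilde\Phi^{-1}(z)\in\Phi^{-1}(B_{G/4})$. Our point $w$ lies outside this set, so $\|\tilde\Phi(w)\|>G/8$.

Take $v=\tilde\Phi(w)/\|\tilde\Phi(w)\|$. By Hoeffding's inequality,
$$\sum_{i\notin T}\langle v,\nabla\tilde f_i^\circ(w)-\mathbb E\nabla\tilde f(w)\rangle\ge-\frac{nG}{32}$$
except with probability $e^{-n/2048}\le e^{-n/(16A)}$. Then for all large $I$,
$$\langle v,\Phi_I(w)\rangle\ge\frac G8-\frac G{32}-\frac{2Gd}n-\frac{2Gk}n\ge\frac G{16}>\gamma.\qquad∎$$

### B.2 Determinants Compress the Sample

The next lemma replaces the union bound over a net. Let $g$ be a fixed convex, $G$-Lipschitz function with Lipschitz gradient. Define
$$\mu_g(E)=\int_{E\cap\Omega}\det\Big(\lambda I+\nabla^2g(w)+\frac1n\sum_{i=1}^n\nabla^2\tilde f_i^\circ(w)\Big)\,dw.$$
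Write $\mu=\mu_0$ and $v_\gamma=\operatorname{vol}(B_\gamma)$.

**Lemma 11.** Let $E\subseteq\mathbb R^d$ depend measurably on the clean sample. Suppose that $\Pr(w\in E\mid(f_i^\circ)_{i\in T})\le\delta$ for every $w$ and every $T$ with $|T|\le d$. Then
$$\mathbb E\,\mu_g(E)\le\delta\,(4A)^d\,v_\gamma\le\delta\,n^d\,v_\gamma.$$

*Proof.* Fix $w$. Form a matrix $P$ with $d$ rows by placing side by side the square roots of $\lambda I+\nabla^2g(w)$ and of the $n$ matrices $\nabla^2\tilde f_i^\circ(w)/n$. By Cauchy–Binet, the integrand equals
$$\det(PP^\top)=\sum_{|J|=d}\det(P_J)^2,$$
where $J$ ranges over sets of $d$ columns.

Each summand is nonnegative and depends on at most $d$ samples. Conditioning on those samples gives
$$\mathbb E\big[\det(P_J)^2\,\mathbf 1\{w\in E\}\big]\le\delta\,\mathbb E\det(P_J)^2.$$
Summing over $J$ and integrating over $w$ yields $\mathbb E\mu_g(E)\le\delta\,\mathbb E\mu_g(\Omega)$.

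The integrand is also the Jacobian of the injective Lipschitz map $\Phi_{[n]}+\nabla g$, which sends $\Omega$ into $B_{4G}$. By the area formula, $\mu_g(\Omega)\le(4A)^dv_\gamma$. Finally, $4A\le n$ by (3). ∎

**Lemma 12.** With probability at least $0.99$, for every adversary and every large $I$,
$$\int_Z\det\nabla\Phi_I(w)\,dw\ge v_\gamma/2.$$

*Proof.* Let $E$ be the set of points that are unreliable or misleading. Lemmas 3, 10 and 11, together with (3), give $\mathbb E\mu(E)\le2n^{-6d}n^dv_\gamma$. By Markov's inequality, $\mu(E)\le v_\gamma/2$ with probability at least $0.99$.

The map $\Phi_I$ is a Lipschitz bijection of $\mathbb R^d$. The set $\Phi_I^{-1}(B_\gamma)$ lies in $\Omega$, and the integral of $\det\nabla\Phi_I$ over it is $v_\gamma$. This Jacobian is at most the density of $\mu$, so removing $E$ loses at most $v_\gamma/2$.

Every remaining point has $\|\Phi(w)\|\le10\gamma$, and hence $\|\nabla F(w)\|\le11\gamma$ by (6). It is also reliable, so it belongs to $Z$ by (1). ∎

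### B.3 Balancing the Samples

Define the average leverage of sample $i$ by
$$\ell_i=\mathbb E_{\hat w}\operatorname{tr}\Big(H_q(\hat w)^{-1}\,\frac{q_i}n\nabla^2\tilde f_i(\hat w)\Big),$$
where the expectation is over Step 5 alone.

**Lemma 13.** If $Z$ has positive volume, the minimum in Step 4 is attained. At any minimizer, $\ell_i\le d/k$ for all $i$, and $q_i<1$ for at most $k$ indices.

*Proof.* The function $V$ is a polynomial in $q$ and is at least $\lambda^d\operatorname{vol}(Z)$. The objective therefore tends to infinity as any $q_i\to0$, so a minimizer exists.

Jacobi's formula gives $q_i\,\partial_i\log V=\ell_i$. The optimality conditions are then $\ell_i=d/k$ when $q_i<1$, and $\ell_i\le d/k$ when $q_i=1$. Since
$$\sum_i\ell_i=\mathbb E_{\hat w}\operatorname{tr}\big(I-\lambda H_q(\hat w)^{-1}\big)\le d,$$
at most $k$ indices have $q_i<1$. ∎

### B.4 Proofs of Theorem 5 and Proposition 8

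*Proof of Theorem 5.* Let $\mathcal B$ be the set of corrupted indices, and let $E$ be the set of unreliable points. If $\hat w\in Z\setminus E$, then (1) gives $\|\nabla F(\hat w)\|\le262\gamma=O(\sigma(\rho+\rho_0))$. It remains to show that this event is likely.

**1. Bound the normalizing constant and the unreliable mass.** On the event of Lemma 12, $Z$ has positive volume. By Lemma 13, the set $I=\{i\notin\mathcal B:q_i=1\}$ is large, and $H_q\succeq\nabla\Phi_I$. Apply also Lemmas 3 and 11 and Markov's inequality. With probability at least $0.98$,
$$V(q)\ge v_\gamma/2\qquad\text{and}\qquad\mu(E)\le100\,e^{-5k}n^dv_\gamma. \tag{7}$$
Fix a clean sample and a corruption for which (7) holds.

**2. Count the corrupted columns.** Write $H_q=H^{\rm good}+H^{\rm bad}$, where $H^{\rm bad}$ is the sum of the terms with $i\in\mathcal B$. Then $H^{\rm good}\succeq\lambda I$, and $\det H^{\rm good}$ is at most the density of $\mu$ on $\Omega$.

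Let $\nu_1(w),\dots,\nu_d(w)$ be the eigenvalues of $(H^{\rm good})^{-1/2}H^{\rm bad}(H^{\rm good})^{-1/2}$. By (3) and (5),
$$0\le\nu_j\le\frac{dG\beta}{\gamma\lambda}=dA\,\frac\sigma\gamma\,\kappa\le n^2\kappa.$$
With $e_j$ denoting the elementary symmetric polynomials,
$$\det H_q=\det H^{\rm good}\prod_{j=1}^d(1+\nu_j)=\det H^{\rm good}\sum_{j=0}^de_j(\nu).$$

Given $\hat w$, let $J$ be a sum of independent Bernoulli variables with means $\nu_j/(1+\nu_j)$. Then
$$\Pr(J=j\mid\hat w)=\frac{e_j(\nu)}{\prod_l(1+\nu_l)},\qquad\mathbb E[J\mid\hat w]=\operatorname{tr}\big(H_q^{-1}H^{\rm bad}\big).$$
By Lemma 13, $\mathbb EJ=\sum_{i\in\mathcal B}\ell_i\le\epsilon nd/k$. Since $J$ is an integer, $\Pr(J>s)\le\mathbb EJ/(s+1)\le0.01$.

**3. Compare with the clean measure.** By (4),
$$\sum_{j\le s}e_j(\nu)\le2^d(n^2\kappa)^s\le n^{3d}e^k.$$
Therefore, by (7) and (3),
$$\Pr(\hat w\in E,\ J\le s)=\frac1{V(q)}\int_{E\cap Z}\det H^{\rm good}\sum_{j\le s}e_j(\nu)\,dw\le\frac{n^{3d}e^k\mu(E)}{V(q)}\le200\,n^{4d}e^{-4k}\le0.01.$$
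The total failure probability is at most $0.04$. ∎

*Proof of Proposition 8.* With $\sqrt\epsilon$ in place of $\rho$, the inequalities (3) still hold, and so do Lemmas 9–13. Condition on the corrupted indices and the replacement functions. The clean samples remain independent draws from $p^*$.

Put $g=\frac1n\sum_{i\in\mathcal B}\tilde f_i$, which is now fixed. On $\Omega$, $\det H_q$ is at most the density of $\mu_g$. As in Step 1, (7) holds with $\mu_g$ in place of $\mu$ with probability at least $0.98$. On that event,
$$\Pr(\hat w\in E)\le\frac{\mu_g(E)}{V(q)}\le200\,n^de^{-5k}\le0.01.$$
The conclusion follows from (1). ∎
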